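# Independent Q-Learning in Cooperative Games: Unstable Optima and Recurrent Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Q-learning with Boltzmann exploration is a basic algorithm of cooperative multi-agent learning. Its fixed points are the critical points of the entropy-regularized team reward, but its convergence at low temperature has remained unresolved. We show that it can fail with probability one, from every initialization and for every Robbins–Monro step-size sequence. This happens even for two agents with an additive common reward and a strictly dominant action each. For every sufficiently small temperature $T$, we give such a game, with rewards in $[0,1]$, in which the expected reward has lower limit at most $T^2$ and upper limit at least $1-T^2$. For games with two actions per agent, we also find the exact team size at which optima lose stability. With at most five agents, the stable nondegenerate equilibria are exactly the local maxima of the regularized reward. With six or more, there is an open set of games in which the algorithm almost surely does not converge.

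## 1 Introduction

In independent Q-learning (IQL), each agent estimates the values of its own actions and treats its teammates as part of the environment. Claus and Boutilier [5] studied this rule in repeated games with a common reward, and it remains a standard baseline for cooperative learning [13]. With Boltzmann exploration, it is known to converge when the temperature is high enough to make the expected-reward map a contraction [6]. Guarantees at arbitrary temperature concern a different algorithm, which divides each update by the probability of the action played [7, 12]. This leaves a basic question: *does the unmodified algorithm converge in every common-reward game, at every fixed temperature?*

**Our contributions.** We answer this question negatively. First, we characterize local stability in small teams and show that, with two actions per agent, the characterization holds for all games exactly when there are at most five agents (Section 4). Second, we prove that two agents can almost surely learn a nearly optimal policy and then lose it, infinitely often (Section 5). The negative results concern the stochastic algorithm itself, hold from every initialization, and persist under small perturbations of the game.

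**Team size and local stability.** The equilibria of IQL correspond to the critical points of an objective $\Phi$, the expected reward plus an entropy bonus. For $N$ agents with $m$ actions, we construct a Lyapunov function for the linearized dynamics whenever $(N-1)^2m^2(m-1)\le64$. In that range, the number of unstable directions of a nondegenerate equilibrium equals the number of ascent directions of $\Phi$ (Theorem 4.1). For $m=2$ the condition reads $N\le5$, and this is sharp: in an explicit six-agent game, the only equilibrium is unstable (Example 4.5).

**Recurrent collapse with two agents.** Suppose each of two agents contributes $1/2$ to the reward by choosing one good action, and nothing otherwise. When one agent starts to play worse, all actions of its partner lose the same amount. The partner's estimate for the good action is updated often and registers the loss first, so the partner also starts to play worse. With many actions, this feedback drives the reward almost to zero. We prove that every compact invariant set of the mean dynamics, other than the unstable equilibrium, contains both a nearly optimal policy and a nearly worthless one (Proposition 5.2).

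> **Algorithm 1: Independent Boltzmann Q-learning**
>
> **Require:** temperature $T>0$, step sizes $\alpha_n\in(0,1]$, initial tables $Q_1,\dots,Q_N\in\mathbb R^m$.
>
> For $n=0,1,2,\dots$:
> 1. Each agent $i$ independently draws $a_i$ from $\pi_{ia}=e^{Q_{ia}/T}/\sum_b e^{Q_{ib}/T}$.
> 2. All agents receive the same reward $\hat R$, with conditional mean $R(a_1,\dots,a_N)$.
> 3. Each agent sets $Q_{ia_i}\leftarrow Q_{ia_i}+\alpha_n(\hat R-Q_{ia_i})$ and keeps its other entries.

## 2 Background

A game is a function $R:\{1,\dots,m\}^N\to\mathbb R$, with $N,m\ge2$. The observed rewards are uniformly bounded, and they may equal $R$ exactly. The step sizes are deterministic and satisfy $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$.

Write $R(\pi)$ for the expected reward under the product policy $\pi$, and $r_{ia}$ for the expected reward given $a_i=a$. Algorithm 1 has the form
$$Q(n+1)=Q(n)+\alpha_n\big(f(Q(n))+\xi_{n+1}\big),$$
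where the $\xi_n$ are martingale differences and $f$ is the vector field of
$$\dot Q_{ia}=\pi_{ia}\,(r_{ia}-Q_{ia}).\tag{1}$$
Each update is a convex combination, so the iterates and the noise are bounded.

**Definition 2.1.** A set is *invariant* if each of its points lies on a solution of (1) that stays in the set for all $t\in\mathbb R$. An equilibrium is *hyperbolic* if its Jacobian $J$ has no eigenvalue on the imaginary axis.

We use two results from stochastic approximation, both valid for smooth $f$ under the assumptions above.

* **Limit sets** (Benaïm [1]). Almost surely, the set of limit points of $Q(n)$ is nonempty, compact and invariant.
* **Avoidance of traps** (Brandière and Duflo [3, Theorem 1]). Let $Q^*$ be an equilibrium, and let $\Pi\neq0$ be the spectral projector of $J$ onto its eigenvalues with positive real part. If $\liminf_n\mathbb E[\|\Pi\xi_{n+1}\|\mid\mathcal F_n]>0$ on the event $\{Q(n)\to Q^*\}$, then that event has probability zero. Here $\mathcal F_n$ is the history up to step $n$.

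We also use the following *extremum principle*. A $C^1$ function has zero time derivative at every point where it attains its maximum or minimum over a compact invariant set. This holds because the orbit through that point stays in the set in both time directions.

**Notation.** Dividing rewards and tables by $T$ reduces every temperature to $T=1$, and we use these units unless $T$ appears explicitly. Norms are Euclidean, $\mathrm{Ent}$ is Shannon entropy, and $\sigma(x)=1/(1+e^{-x})$.

## 3 Fixed-Point Objective of Independent Q-Learning

Define, on the product of the agents' simplices,
$$\Phi(\pi)=R(\pi)+\sum_i\mathrm{Ent}(\pi_i).$$
The following correspondence is standard [6, 7].

**Proposition 3.1.** *The map $Q\mapsto\pi$ is a bijection from the equilibria of (1) onto the interior critical points of $\Phi$. These include every maximizer of $\Phi$.*

*Proof.* An interior policy is critical exactly when $r_{ia}-\log\pi_{ia}$ does not depend on $a$. This says that the table $Q=r$ generates $\pi$, and $Q=r$ is the equilibrium equation. Maximizers are interior because the entropy has infinite slope at the boundary. ∎

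The factor $\pi_{ia}$ in (1) plays no role in this correspondence. It does affect stability, because it makes the entries of a table follow their targets at different rates. Some structure survives on every compact invariant set.

**Lemma 3.2.** *Let $\Lambda$ be a compact invariant set.*

1. *On $\Lambda$, the entry $Q_{ia}$ lies between the smallest and largest rewards of profiles with $a_i=a$.*
2. *Suppose that switching agent $i$ from action $b$ to action $a$ always changes $R$ by the same amount $\gamma$. Then $Q_{ia}-Q_{ib}$ has the sign of $\gamma$ on $\Lambda$. In particular, it vanishes if $\gamma=0$.*

*Proof.* At an extremum of $Q_{ia}$ we have $Q_{ia}=r_{ia}$, which gives the first claim. For the second, let $D=e^{-Q_{ib}}-e^{-Q_{ia}}$. Then
$$\dot D=\frac{\gamma-(Q_{ia}-Q_{ib})}{\sum_k e^{Q_{ik}}}.$$
So $Q_{ia}-Q_{ib}=\gamma$ at both extrema of $D$, and both extreme values have the sign of $\gamma$. ∎

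### 3.1 From instability to non-convergence

For an equilibrium $Q^*$ and a profile $a$, let $\Delta(a)$ be the update direction, with entries
$$\Delta(a)_{ib}=\mathbf 1\{a_i=b\}\,\big(R(a)-Q^*_{ib}\big).$$

**Definition 3.3.** A game is *repelling* if (1) has a unique equilibrium $Q^*$, this equilibrium is hyperbolic, and $\Pi\Delta(a)\ne0$ for some profile $a$.

**Lemma 3.4.** *Repelling games form an open set. In a repelling game, from every initialization, almost surely neither $Q(n)$ nor $\pi(n)$ converges.*

*Proof.* Equilibria of nearby games are bounded and can accumulate only at $Q^*$. The implicit function theorem therefore gives uniqueness for nearby games. The other two conditions persist by continuity of $J$, $\Pi$ and $\Delta$.

On the event $\{Q(n)\to Q^*\}$ we have $f(Q(n))\to0$. Conditioning on the profile played and applying Jensen's inequality gives
$$\liminf_n\mathbb E[\|\Pi\xi_{n+1}\|\mid\mathcal F_n]\ge\sum_a\pi^*(a)\,\|\Pi\Delta(a)\|>0.$$
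Hence this event has probability zero.

If $\pi(n)$ converges, then $r$ is constant on the limit set. The extremum principle gives $Q=r$ there, so the limit set is $\{Q^*\}$ and $Q(n)\to Q^*$. Finally, convergence of $Q(n)$ implies convergence of $\pi(n)$. ∎

## 4 Stability Conditions and Non-Convergence

### 4.1 Local Stability in Small Teams

Let $\mathcal H$ be the Hessian of $\Phi$ at an equilibrium, as a bilinear form on the tangent space of the product of simplices. The equilibrium is *nondegenerate* if $\mathcal H$ is.

**Theorem 4.1.** *Suppose $(N-1)^2m^2(m-1)\le64$. The following hold in every game and at every temperature.*

1. *At a local maximum of $\Phi$, the Jacobian has no eigenvalue with positive real part.*
2. *Every nondegenerate equilibrium is hyperbolic. The number of eigenvalues of $J$ with positive real part equals the number of positive eigenvalues of $\mathcal H$.*

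The hypothesis covers up to five agents with two actions. It also covers two agents with up to four actions, which includes the climbing and penalty games of [5]. The proof needs a bound on the sensitivity of an agent's entropy to its table.

**Lemma 4.2.** *For a positive probability vector $\pi\in\mathbb R^m$, let $w_a=\pi_a(\log\pi_a+\mathrm{Ent}(\pi))$. Then $\sum_aw_a=0$ and $\|w\|^2<m(m-1)/16$.*

*Proof.* We have $w_a=\sum_bt_{ab}$, where $t_{ab}=\pi_a\pi_b\log(\pi_a/\pi_b)=-t_{ba}$. With $x=\log(\pi_a/\pi_b)$,
$$|t_{ab}|=(\pi_a+\pi_b)^2\frac{|x|}{2+2\cosh x}<\frac{(\pi_a+\pi_b)^2}{4},$$
because $2+2\cosh x>4+x^2\ge4|x|$ for $x\ne0$. Hence
$$\sum_{a<b}t_{ab}^2<\frac1{16}\sum_{a<b}(\pi_a+\pi_b)=\frac{m-1}{16}.$$
Now $\|w\|^2=\sum_{a<b}t_{ab}(w_a-w_b)$ and $\sum_{a<b}(w_a-w_b)^2=m\|w\|^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Theorem 4.1.* A perturbation $z$ of the tables changes the policies, to first order, by $h_{ia}=\pi_{ia}(z_{ia}-\pi_i\cdot z_i)$. It changes $r_{ia}$ by
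$$y_{ia}=\sum_{j\ne i}\sum_b\mathbb E[R\mid a_i=a,\ a_j=b]\,h_{jb}.$$
The linearized system $\dot z=Jz$ reads $\dot z_{ia}=\pi_{ia}(y_{ia}-z_{ia})$. Every tangent vector $h'$ has $\sum_ah'_{ia}=0$, so
$$\mathcal H(h,h')=\sum_{i,a}\Big(y_{ia}-\frac{h_{ia}}{\pi_{ia}}\Big)h'_{ia}=\sum_{i,a}\frac{\dot z_{ia}h'_{ia}}{\pi_{ia}}.\tag{2}$$

Let $e_i=\sum_a\dot z_{ia}$, and let $w_j$ be the vector of Lemma 4.2 for $\pi_j$. At equilibrium $r_j-\log\pi_j$ is a constant vector, so $r_j\cdot h_j=w_j\cdot z_j$. Since the reward is common, $\pi_i\cdot y_i=\sum_{j\ne i}r_j\cdot h_j$. Therefore
$$e_i=\sum_{j\ne i}w_j\cdot z_j-\pi_i\cdot z_i.\tag{3}$$
The linear map $z\mapsto(h,e)$ is a bijection. Indeed, the dimensions agree, $h=0$ makes each $z_i$ constant, and $e=0$ then forces $z=0$ by (3).

Consider the quadratic form
$$V(z)=\tfrac12\mathcal H(h,h)-\tfrac12\|e\|^2.$$
Taking $h'=\dot h$ in (2) and differentiating (3) gives
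$$\dot V=\sum_i\big(\|\dot z_i\|^2-e_i\,\pi_i\cdot\dot z_i-e_i\dot e_i\big)=\|\dot z\|^2-\sum_{i\ne j}e_i\,w_j\cdot\dot z_j.$$
Split $\dot z_i$ into its constant part $\dot z_i^{\parallel}$ and its zero-sum part $\dot z_i^{\perp}$. With $W=\max_j\|w_j\|$,
$$|e_i\,w_j\cdot\dot z_j|\le\sqrt m\,W\,\|\dot z_i^{\parallel}\|\,\|\dot z_j^{\perp}\|\le\tfrac12\sqrt m\,W\big(\|\dot z_i^{\parallel}\|^2+\|\dot z_j^{\perp}\|^2\big).$$
Summing over ordered pairs yields
$$\dot V\ge\Big(1-\tfrac12(N-1)\sqrt m\,W\Big)\|Jz\|^2.\tag{4}$$
The coefficient is positive by Lemma 4.2 and the hypothesis.

At a local maximum, $V\le0$. Then (4) gives $\int_0^\infty\|\dot z\|^2\,dt<\infty$ for every solution, which excludes exponential growth and proves part 1.

If $\mathcal H$ is nondegenerate, then $Jz=0$ implies $e=0$ and, by (2), $h=0$. So $J$ is invertible, and (4) says that the symmetric matrix $K$ of $V$ satisfies $KJ+J^\top K\succ0$. Under this condition, the inertia theorem [14] states that $J$ has no imaginary eigenvalues and has as many eigenvalues in the right half-plane as $K$ has positive eigenvalues. In the coordinates $(h,e)$, this is the number of positive eigenvalues of $\mathcal H$. ∎

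### 4.2 Examples of Non-Convergence

Suppose $R$ depends only on how many agents play action 1. Consider an equilibrium at which each agent plays action 1 with probability $p$ and each other action with probability $q=(1-p)/(m-1)$. Let $r_1(p)$ and $r_2(p)$ be the expected rewards of action 1 and of any other action when all teammates play action 1 with probability $p$.

The Jacobian splits into invariant blocks. Zero-sum perturbations of one agent's entries $2,\dots,m$ have eigenvalue $-q$. The remaining directions are spanned by perturbations $z_i=k_i(\zeta_1,\zeta_2,\dots,\zeta_2)$, on which $J$ acts by
$$J_\theta=\theta\,p(1-p)\begin{pmatrix}pr_1'&-pr_1'\\ qr_2'&-qr_2'\end{pmatrix}-\begin{pmatrix}p&0\\0&q\end{pmatrix}.$$
Here $\theta=1$ when all $k_i$ are equal, and we call this subspace the *symmetric plane*. When $\sum_ik_i=0$, we have $\theta=-1/(N-1)$. The trace and determinant are
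$$\operatorname{tr}J_\theta=\theta p(1-p)(pr_1'-qr_2')-p-q,\qquad\det J_\theta=pq\big[1-\theta p(1-p)(r_1'-r_2')\big].\tag{5}$$

**Proposition 4.3.** *Consider the counting game $R(a)=d\cdot\#\{i:a_i=1\}$ with $d>0$. It has a unique equilibrium, at which $p=e^d/(e^d+m-1)$. Set*
$$G=(N-1)\,d\,\tanh(d/2)\,p(1-p).$$
*If $G<1$, the equilibrium is asymptotically stable. If $G>1$, the game is repelling.*

*Proof.* We have $r_{i1}-r_{ia}=d$ for all $a\neq1$ and all policies, which determines the equilibrium. Also $r_1'=r_2'=(N-1)d$ and $(p-q)/(p+q)=\tanh(d/2)$. By (5), $\det J_\theta=pq>0$ and $\operatorname{tr}J_\theta=(p+q)(\theta G-1)$.

If $G<1$, all blocks are stable. If $G>1$, the equilibrium is hyperbolic and its unstable subspace is the symmetric plane. The nonzero vector $\Delta(1,\dots,1)$ lies in this plane. ∎

**Example 4.4.** With $N=8$, $m=2$ and $d=2$, we get $G>1.11$. With $N=2$, $m=50$ and $d=\log75$, we get
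$$G=\log75\cdot\frac{74}{76}\cdot\frac{75\cdot49}{124^2}>1.004.$$
In both games IQL almost surely fails to converge, although $\Phi$ is strictly concave.

Interactions between agents reduce the required team size from eight to six.

**Example 4.5.** Let $N=6$, $m=2$ and $s_i=\mathbf 1\{a_i=1\}-\frac56$. The following game is repelling, as we verify in Appendix A.1:
$$R=\log5\sum_is_i+\frac75\sum_{i<j}s_is_j+\frac{216}{125}\sum_{i<j<k}s_is_js_k.\tag{6}$$

### 4.3 The Threshold for Two Actions

**Theorem 4.6.** *Let $m=2$ and fix any temperature.*

1. *If $N\le5$, no game is repelling. For Lebesgue-almost every game, the asymptotically stable equilibria are exactly the local maxima of $\Phi$.*
2. *If $N\ge6$, there is a nonempty open set of games in which, from every initialization, the policies of Algorithm 1 almost surely do not converge.*

*Proof.* A unique equilibrium maximizes $\Phi$, so Theorem 4.1 excludes repelling games for $N\le5$. Adding single-agent terms to $R$ adds an arbitrary linear function to $\Phi$. By the theorems of Sard and Fubini, all equilibria are therefore nondegenerate for almost every $R$. Theorem 4.1 gives the rest of part 1.

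For $N\ge6$, add to (6) agents who do not affect the reward. The equilibrium remains unique. Its Jacobian is block triangular, with the original block and additional eigenvalues $-1/2$. Restriction to the first six agents intertwines the two Jacobians, and hence their projectors $\Pi$. So the enlarged game is repelling, and Lemma 3.4 applies. ∎

## 5 Recurrent Collapse with Two Agents

Local instability leaves open whether the resulting oscillation is small. It can cover almost the whole range of rewards.

**Theorem 5.1.** *For every $\rho\in(0,1)$ there is $T_0>0$ with the following property. Let $0<T<T_0$, give two agents $m=1+\lceil e^{1/(2T)}(1-\rho)/\rho\rceil$ actions each, and set*
$$R(a_1,a_2)=\tfrac12\mathbf 1\{a_1=1\}+\tfrac12\mathbf 1\{a_2=1\}.$$
*At temperature $T$, the unique equilibrium has expected reward within $e^{-1/(2T)}$ of $\rho$. From every initialization, Algorithm 1 almost surely satisfies*
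$$\liminf_{n\to\infty}R(\pi(n))\le T^2,\qquad\limsup_{n\to\infty}R(\pi(n))\ge1-T^2.$$

For example, with $\rho=0.99$ the equilibrium earns about 99% of the optimal reward, and the learned policy still falls close to zero infinitely often. The theorem rests on a deterministic statement.

**Proposition 5.2.** *In the setting of Theorem 5.1, every nonempty compact invariant set other than $\{Q^*\}$ contains a point with $R(\pi)\le T^2$ and a point with $R(\pi)\ge1-T^2$.*

The proof is in Appendix A.2. By Lemma 3.2, each agent has one fast variable, its estimate for the good action, and one slow variable, its common estimate for the other actions. While the team plays well, the slow estimates rise until good play can no longer be sustained. The difficulty is to exclude orbits that then return gradually, without a collapse. We do this with a corrected slow variable whose derivative has a known sign.

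*Proof of Theorem 5.1.* After rescaling, this is the counting game with $d=1/(2T)$. Its equilibrium probability $p_*=e^d/(e^d+m-1)$ equals the expected reward and satisfies $|p_*-\rho|\le e^{-d}$. For small $T$ we have $G>1$, so the game is repelling. By Lemma 3.4, the limit set of $Q(n)$ is almost surely different from $\{Q^*\}$. It is compact and invariant, so Proposition 5.2 applies. ∎

The conclusion does not depend on exact additivity or on ties between the bad actions.

**Corollary 5.3.** *Fix $\rho$ and $T$ as in Theorem 5.1. The two almost-sure bounds hold, with $3T^2$ in place of $T^2$, for all games in a neighborhood of $R$.*

*Proof.* Nearby games are repelling. It therefore suffices to show that each of their nonempty compact invariant sets, other than the equilibrium, meets both $\{R(\pi)<2T^2\}$ and $\{R(\pi)>1-2T^2\}$.

Suppose sets $\Lambda_k$ for games $R_k\to R$ violate this. They are uniformly bounded by Lemma 3.2, so a subsequence converges in Hausdorff distance. The limit is invariant for $R$ and misses one of the two open sets, so it equals $\{Q^*\}$. However, a hyperbolic equilibrium has a neighborhood in which, for every $C^1$-close vector field, the only complete orbit is the perturbed equilibrium. This is a contradiction. ∎

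## 6 Related Works

**Independent learners in cooperative games.** Claus and Boutilier [5] argued that independent learners approach an equilibrium as exploration decays. Matignon et al. [13] survey the practical obstacles, including the damage that one agent's exploration does to another's estimates. Our examples prove that this effect can sustain itself forever, even as the step sizes vanish.

**Convergence of the unmodified rule.** The closest earlier work is that of Cominetti, Melo and Sorin [6]. They derive (1) for general games, identify its equilibria with logit equilibria, and prove almost sure convergence at high temperature. Bravo [4] studies a version with a separate counter for each action. Theorem 4.1 is local, but it places no restriction on the temperature or the rewards.

**Frequency-adjusted learning.** Dividing each update by $\pi_{ia}$ turns (1) into $\dot Q=r-Q$, along which $\Phi$ is nondecreasing. Leslie and Collins [12] analyze this rule in two-player zero-sum and partnership games, and Coucheney et al. [7] treat potential games. Kianercy and Galstyan [11] classify its two-player, two-action dynamics. Kaisers and Tuyls [10] pointed out that ordinary Q-learning departs from this model and proposed a frequency adjustment. Our results show that the departure can change the limiting behavior, even when $\Phi$ is strictly concave.

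**Oscillations in other settings.** Wunder et al. [15] report non-convergence of $\varepsilon$-greedy Q-learning in games of the prisoner's dilemma type. Goll et al. [8] retain the update frequencies in a deterministic model of Boltzmann Q-learning and find oscillations in the discounted prisoner's dilemma. Both works involve conflicting interests. Dynamically, our example resembles a relaxation oscillation [9], and the gradual returns that we exclude resemble canard orbits [2]. The proof does not use results from that theory.

## 7 Conclusions

A common reward does not make independent Boltzmann Q-learning converge. With two actions per agent, nondegenerate optima are always stable in teams of at most five, while teams of six can fail almost surely. With many actions, two agents suffice, and their reward can alternate forever between nearly optimal and nearly zero.

**Limitations.** First, the temperature is fixed and the step sizes follow a common clock. We do not settle annealing to zero temperature in a fixed game, which is the regime considered in [5], or per-action counters. Second, Theorem 4.1 does not exclude cycles far from the equilibria. Third, Theorem 5.1 uses a number of actions exponential in $1/T$ and does not bound how often collapses occur. It concerns the policy that the agents play: by Lemma 3.2, the good action eventually has the largest entry in each table.

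## A Deferred Proofs

### A.1 The Six-Agent Game

The polynomial (6) is multilinear, so $R(\pi)$ is the same polynomial evaluated at $s_i=p_i-\frac56$, where $p_i=\pi_{i1}$. With $L(p)=\log\frac p{1-p}$, the equilibrium equations are $L(p_i)=\partial_iR$.

**Every equilibrium is symmetric.** If exactly $k$ of the other five agents play action 2, then
$$\partial_iR=\log5+\frac75\Big(\frac56-k\Big)+\frac{108}{125}\Big(k^2-\frac73k+\frac59\Big).$$
Over $k=0,\dots,5$, the minimum occurs at $k=2$ and exceeds $-0.13$. Averaging over the teammates' actions shows that every equilibrium has $p_i>0.46$, and hence $s_i>-0.38$. Subtracting two equilibrium equations gives
$$L(p_i)-L(p_j)+(p_i-p_j)\Big(\frac75+\frac{216}{125}\sum_{k\ne i,j}s_k\Big)=0.$$
The bracket exceeds $-2$, while $L'\ge4$. So $p_i=p_j$.

**The equilibrium is unique.** The common value $s$ satisfies $L(\frac56+s)=\log5+7s+\frac{432}{25}s^2$. Taylor's theorem gives, for some $\bar p\in(0,1)$,
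$$L\big(\tfrac56+s\big)=\log5+\tfrac{36}5s+\tfrac{432}{25}s^2+\tfrac16L'''(\bar p)s^3.$$
Since $L'''(p)=2p^{-3}+2(1-p)^{-3}>0$, we must have $s=0$.

**The game is repelling.** At $p=\frac56$ and $q=\frac16$, we have $r_1'-r_2'=7$ and $pr_1'+qr_2'=5\log5$. Thus $pr_1'-qr_2'=\frac{10}3\log5+\frac{35}{18}$. By (5),
$$\operatorname{tr}J_\theta=\theta\cdot\tfrac5{36}\big(\tfrac{10}3\log5+\tfrac{35}{18}\big)-1,\qquad\det J_\theta=\tfrac5{36}\big(1-\tfrac{35}{36}\theta\big).$$
The determinant is positive for both $\theta=1$ and $\theta=-\frac15$. The trace exceeds $0.015$ for $\theta=1$ and is negative for $\theta=-\frac15$. So the equilibrium is hyperbolic, and its unstable subspace is the symmetric plane. This plane contains $\Delta(1,\dots,1)$, which is nonzero because $R(1,\dots,1)>\log5>\frac16\log5=Q^*_{i1}$. ∎

### A.2 Proof of Proposition 5.2

Rescale to unit temperature, and put $d=1/(2T)$ and $\eta=1/(m-1)$. Throughout, $d$ is sufficiently large, $\{i,j\}=\{1,2\}$, and $c,C$ are positive constants that depend only on $\rho$ and may change between occurrences. In particular, $\eta\le Ce^{-d}$.

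**Reduction to four variables.** Let $\Lambda$ be a nonempty compact invariant set. By Lemma 3.2, on $\Lambda$ the entries $Q_{i2},\dots,Q_{im}$ share a value $v_i\in[0,d]$, and $u_i=Q_{i1}-d$ lies in $[0,d]$. Define
$$x_i=u_i-v_i,\qquad p_i=P(x_i),\qquad y_i=d\,p_j,\qquad\nu_i=v_i/d,$$
where $P(x)=\sigma\big(x+\log\frac{p_*}{1-p_*}\big)$. Then $p_i$ is the probability of action 1, and (1) becomes
$$\dot u_i=A(x_i)(y_i-u_i),\qquad\dot v_i=B(x_i)(y_i-v_i),\tag{7}$$
with $A=P$ and $B=\eta(1-P)$.

We use only that $A$ and $B$ are smooth and satisfy
$$ce^{-|x|}\le A(x)\le1,\qquad c\eta e^{-|x|}\le B(x)\le\eta.\tag{8}$$
The reflection $(u,v,p_*)\mapsto(d-u,\,d-v,\,1-p_*)$ sends $p_i$ to $1-p_i$ and preserves the form of (7) and (8). Each lemma below therefore has a reflected version. We will repeatedly use $|\dot v_i|\le\eta d$ and
$$\dot x_i=(A-B)(y_i-v_i)-Ax_i=(A-B)(y_i-u_i)-Bx_i.\tag{9}$$

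**Three regions.** Set $\kappa=\min(\rho,1-\rho)/11$, $\delta=d^{-1/2}$ and $\ell=3\log d$. Then $p_*\in[10\kappa,1-10\kappa]$, and
$$x_j\ge\ell\quad\Longrightarrow\quad p_j\ge1-\frac1{4d^2}\ \text{ and }\ y_i\ge d-\frac1d.\tag{10}$$
Define
$$\begin{aligned}H&=\{x_1\ge\ell,\ x_2\ge\ell\},\\ \Omega&=\{u_i\ge\min(v_i+\ell,\ d-2/d)\text{ for }i=1,2\},\\ \Gamma&=\{\nu_i\ge1-3\kappa\text{ and }\nu_j\ge p_*-2\delta\text{ for some ordering }(i,j)\}.\end{aligned}$$
Note that $H\subset\Omega$. Write $H'$, $\Omega'$ and $\Gamma'$ for the reflected regions. By (10), the original expected reward is at least $1-T^2$ on $H$ and at most $T^2$ on $H'$.

**A corrected slow variable.** For $|x|\le(1-\kappa)d$, we have $B/A\le Ce^{-\kappa d}$. In this range define
$$S_i=v_i-\int_0^{x_i}\frac{B(x)}{A(x)-B(x)}\,dx.$$
Then $|S_i-v_i|\le1$, and (7) and (9) give
$$\dot S_i=\frac{AB}{A-B}\,x_i.\tag{11}$$
Thus $\dot S_i$ has the sign of $p_i-p_*$, and $B(x_i)|x_i|\le|\dot S_i|\le2\eta|x_i|$.

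**Lemma A.1.** *If an orbit in $\Lambda$ has $p_i\ge\nu_j+\delta$ at time $0$, then it visits $\Omega$ at a time when $v_1$ and $v_2$ are within $d^{-2}$ of their values at time $0$.*

*Proof.* Take $i=1$ and set $\tau=e^{d-\sqrt d/2}$. On $[-\tau,\tau]$, each $v_k$ stays within $\eta d\tau\le d^{-2}$ of $v_k(0)$.

Define $\bar x$ by $P(\bar x)=\nu_2(0)+\delta/2$. Since $0\le\nu_2(0)\le1-\delta$, we have $|\bar x|\le\ell-1$. Put $\bar u=v_1(0)+\bar x$. Because $P'\le1/4$,
$$\bar u\le u_1(0)-2\delta\le d-2\delta.$$

We first claim that, on $[-\tau,\tau]$,
$$u_1\ge\bar u-\delta/2\ \text{ and }\ x_2\le\ell\quad\Longrightarrow\quad\dot x_2\ge e^{-d+\sqrt d}.\tag{12}$$
The first hypothesis gives $x_1\ge\bar x-\delta$, and hence $p_1\ge\nu_2(0)+\delta/4$. With the second,
$$y_2-u_2=dp_1-v_2-x_2\ge\sqrt d/5.$$
Also $x_2\ge-v_2\ge-d+\sqrt d-1$, so $A(x_2)\ge ce^{-d+\sqrt d}$. Hence $\dot x_2\ge c\sqrt d\,e^{-d+\sqrt d}-\eta d$, which proves (12).

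Next, $u_1\ge\bar u$ on some interval $I\subset[-\tau,\tau]$ of length $\tau$. If $[-\tau,0]$ does not work, there is $t_0\in[-\tau,0]$ with $u_1(t_0)=\bar u$ and $\dot u_1(t_0)\ge0$, so $y_1(t_0)\ge\bar u$. After $t_0$, as long as $u_1\ge\bar u-\delta/2$, (12) gives $x_2\ge\min(x_2(t_0),\ell)$. Then
$$y_1\ge\min\big(y_1(t_0),\,d-1/d\big)\ge\bar u,$$
and (7) keeps $u_1\ge\bar u$. So $I=[t_0,t_0+\tau]$ works.

By (12), $x_2$ reaches $\ell$ within time $2de^{d-\sqrt d}\le\tau/2$ and then stays at least $\ell$ on $I$. Suppose the orbit avoids $\Omega$ on the second half of $I$. There we would have $u_1<d-2/d$, $|x_1|\le\ell$ and $y_1\ge d-1/d$. This gives $\dot u_1\ge cd^{-4}$ for a time $\tau/2$, contradicting $u_1\in[0,d]$. ∎

**Lemma A.2.** *If $\Lambda$ misses $H'$, then it misses $\Gamma$.*

*Proof.* Where $v_1,v_2\ge\kappa d-1$, the regions $\Omega'$ and $H'$ coincide. The reflected Lemma A.1 therefore gives
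$$p_i>\nu_j-\delta\qquad\text{on }\Lambda\cap\{\nu_1,\nu_2\ge\kappa\}.\tag{13}$$
On this set $-C\le x_i\le(1-\kappa)d$, so (11) applies.

Suppose an orbit in $\Lambda$ starts with $\nu_1\ge1-3\kappa$ and $\nu_2\ge p_*-2\delta$. On the compact set $\Lambda\cap\{\nu_1\ge1-7\kappa,\ \nu_2\ge\kappa\}$, (13) gives $p_2>p_*+2\kappa$. So $\dot S_2$ has a positive minimum there, and the orbit must leave this set. Until it does, $S_2$ increases, which keeps $\nu_2\ge p_*-3\delta$. It therefore leaves at a time $t_2$ with $\nu_1=1-7\kappa$. Let $t_1$ be the last earlier time with $\nu_1=1-4\kappa$.

We claim that $\dot S_1+\dot S_2\ge0$ at each $t\in[t_1,t_2]$. This is clear if $p_1\ge p_*$. Otherwise (13) gives $p_*-4\delta<p_1<p_*$, so $\dot S_1\ge-C\eta\delta$. There are two cases.

* If $p_2\le1-2\kappa$, then $c\le x_2\le C$. So $\dot S_2\ge c\eta$, and the claim holds.
* If $p_2>1-2\kappa$, consider the interval $[t-\kappa/d,\,t]$. Since $|\dot p_k|\le d/2$ and $|\dot\nu_k|\le\eta$, on this interval $p_2\ge1-\frac52\kappa$, $\nu_1\le1-4\kappa+\eta$ and $|x_1|\le C$. Hence $y_1-u_1=d(p_2-\nu_1)-x_1\ge\kappa d$, and so $\dot p_1\ge cd$. This gives $p_1(t-\kappa/d)\le p_*-c$, contradicting (13). So this case does not occur.

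Between $t_1$ and $t_2$, the variable $\nu_1$ falls by $3\kappa$. By the claim and $|S_i-v_i|\le1$, the variable $\nu_2$ rises by at least $3\kappa-4/d$. Thus $\nu_1,\nu_2\ge p_*+2\kappa$ at time $t_2$.

On the compact set $\Lambda\cap\{\nu_1,\nu_2\ge p_*+\kappa\}$, both $\dot S_1$ and $\dot S_2$ have positive minima, by (13). Since $|S_i-v_i|\le1$, the orbit never leaves this set after $t_2$. Then $S_1$ grows without bound, a contradiction. ∎

**Lemma A.3.** *If $\Lambda$ misses $\Gamma$, then it misses $\Omega$.*

*Proof.* On $\Omega$ we have $x_j\ge-2/d$, so $p_j\ge p_*-1/d$. At each point of $\Lambda\cap\Omega$, for each ordering $(i,j)$, one of the following holds.

* (a) $\nu_j\le1-3\kappa$. Then $x_j\ge\ell$, and so $y_i\ge d-1/d$.
* (b) $\nu_j>1-3\kappa$. Then $\nu_i<p_*-2\delta$ because the point is outside $\Gamma$, and so $y_i\ge v_i+2\sqrt d-1$.

Suppose the constraint on $u_i$ in the definition of $\Omega$ holds with equality. Then $|x_i|\le\ell$, and in both cases $y_i-u_i\ge1/d$. Hence $\dot u_i\ge cd^{-4}>|\dot v_i|$, and the constraint immediately becomes strict. So $\Lambda\cap\Omega$ is forward invariant.

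If it is nonempty, it contains a nonempty compact invariant set, namely the forward limit set of any of its points. On that set, choose a point and an index $i$ that minimize $v_i$. Then $v_i\le v_j$, and the extremum principle gives $y_i=v_i$. This contradicts both (a) and (b). ∎

**Lemma A.4.** *If $\Lambda$ misses $\Omega$, $\Omega'$, $\Gamma$ and $\Gamma'$, then $\Lambda=\{Q^*\}$.*

*Proof.* Lemma A.1 and its reflection give $|p_j-\nu_i|<\delta$ on $\Lambda$, that is, $|y_i-v_i|<\sqrt d$. Since $|x_i|\le d$, we have $B/A\le C$. Applying (9) at the extrema of $x_i$ gives $|x_i|\le C\sqrt d$ on $\Lambda$. So $S_i$ is defined on all of $\Lambda$.

At a maximum of $S_i$, (11) gives $p_i=p_*$, and hence $\nu_j>p_*-\delta$. The point is outside $\Gamma$, so $\nu_i<1-3\kappa$ there. It follows that $\nu_i\le1-2\kappa$ on $\Lambda$, and by reflection $\nu_i\ge2\kappa$. Therefore $p_1,p_2\in[\kappa,1-\kappa]$ and $|x_1|,|x_2|\le C$ on $\Lambda$. In particular, $A$, $B/\eta$ and $P'$ are bounded above and below by positive constants.

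Put $e_i=y_i-u_i$ and $s_i=S_i-dp_*$, and consider
$$F=s_1s_2+e_1e_2.$$
We have $s_j=d(p_i-p_*)-e_j-x_j+O(\eta|x_j|)$ and $(p_i-p_*)x_i\ge cx_i^2$. By (11),
$$(s_1s_2)^{\textstyle\cdot}\ge c\eta d\|x\|^2-C\eta\|x\|\|e\|-C\eta\|x\|^2.$$
Also $\dot e_i=dP'(x_j)\dot x_j-A(x_i)e_i$. By (9),
$$(e_1e_2)^{\textstyle\cdot}\ge cd\|e\|^2-C\eta d\|x\|\|e\|-C\|e\|^2.$$
The cross terms are controlled by $2\eta d\|x\|\|e\|\le\sqrt\eta\,(\eta d\|x\|^2+d\|e\|^2)$. For large $d$, we obtain
$$\dot F\ge c\big(\eta d\|x\|^2+d\|e\|^2\big).$$
The right side vanishes only when $x=e=0$, which is the equilibrium. By the extremum principle, both the maximum and the minimum of $F$ on $\Lambda$ are attained at $Q^*$. So $F$ is constant on $\Lambda$, its derivative vanishes there, and $\Lambda=\{Q^*\}$. ∎

*Proof of Proposition 5.2.* Suppose $\Lambda$ misses $H'$. By Lemmas A.2 and A.3, it misses $\Gamma$ and $\Omega$, and hence also $H$. The reflected lemmas then show that it misses $\Gamma'$ and $\Omega'$. By Lemma A.4, $\Lambda=\{Q^*\}$. Reflection gives the same conclusion if $\Lambda$ misses $H$. Every other nonempty compact invariant set therefore meets both $H$ and $H'$, and (10) gives the stated rewards. ∎
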